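# THE SHARP ERROR OF STRONG DAMPING IN DIRICHLET BOUNDARY CONTROL OF THE DYNAMICAL LAMÉ SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kröner proved superlinear convergence of the semi-smooth Newton method for Dirichlet boundary control of the dynamical Lamé system after adding strong damping with a parameter $\rho>0$. We determine the error caused by this regularization for $L^2$ tracking on smooth bounded domains in two and three dimensions. For finite energy data, a desired state with one time derivative, and constant bounds admitting the zero control, the optimal controls and states converge in $L^2$ with order $\rho^{1/4}$. If the undamped optimal control stays away from the nonzero bounds near the initial time, this order is exact if and only if the marginal cost of delaying that control is positive. The controls then form an initial layer and do not converge uniformly in time. For every horizon and control cost this occurs with a smooth, compactly supported desired state: on every such domain under sign constraints or without constraints, and on a spherical shell for all bounds $u_a<0<u_b$. The lower bound extends to a class of time-invariant regularizations which smooth in time.

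*Key words and phrases.* Optimal control, dynamical Lamé system, control constraints, strong damping, regularization error, lower bounds.

## 1. INTRODUCTION

This paper is concerned with the error that is made when a Dirichlet boundary control problem for elastic waves is regularized by strong damping. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain with $C^\infty$ boundary and outer normal $n$. Let $I=(0,T)$, $Q=I\times\Omega$, $\Sigma=I\times\partial\Omega$, and $\sigma(y)=\lambda(\operatorname{div}y)\,\mathrm{id}+\mu(\nabla y+\nabla y^T)$ with $\lambda,\mu>0$. For $\alpha>0$ and $\rho\in[0,1]$ we consider the problem

$$\text{Minimize}\quad \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|v\|_{L^2(\Sigma)}^2,\qquad u_a\le v\le u_b\ \text{ a.e. on }\Sigma,\tag{1.1}$$

subject to

$$\begin{cases}y_{tt}-\operatorname{div}\sigma(y)-\rho\operatorname{div}\sigma(y_t)=f&\text{in }Q,\\ y(0)=y^0,\quad y_t(0)=y^1&\text{in }\Omega,\\ y=v&\text{on }\Sigma.\end{cases}\tag{1.2}$$

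With $H=L^2(\Omega)^d$, our standing assumptions are

$$\begin{gathered}f\in L^2(I;H),\quad y^0\in H_0^1(\Omega)^d,\quad y^1\in H,\quad y_d\in H^1(I;H),\\ u_a\in[-\infty,0]^d,\quad u_b\in[0,\infty]^d.\end{gathered}\tag{1.3}$$

The optimal control and state are denoted by $u_\rho$ and $y_\rho$.

For $\rho>0$ and finite bounds, Kröner [4, Theorem 4.3] showed that the semi-smooth Newton method for (1.1) converges locally superlinearly. The smoothing property behind this theorem is not available for $\rho=0$. The damped problem is therefore proposed in [4] as a regularization, following the treatment of the wave equation in [5]. The Newton iteration thus computes $u_\rho$ instead of $u_0$. No estimate of the difference is given in [4], and the a priori bounds there degenerate as $\rho\to0$.

The response to a fixed smooth control vanishing near $t=0$ changes only by $O(\rho)$ under damping; see (3.7) below. One might hope for the same order for the optimal controls when the data are smooth. We show instead that

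$$c\,\rho^{1/4}\le\|u_\rho-u_0\|_{L^2(\Sigma)}\le C\rho^{1/4}\tag{1.4}$$

for small $\rho$, and likewise for the states. The upper bound holds under (1.3) alone (Theorem 4.1). The lower bound (Theorem 4.3) needs two further conditions.

The first is that an explicit number $\mathcal H\ge0$, the marginal cost of delaying $u_0$, is positive. This is necessary, since the error is $o(\rho^{1/4})$ if $\mathcal H=0$. The second is

$$\vartheta u_a\le u_0\le\vartheta u_b\quad\text{a.e. on }(0,t_0)\times\partial\Omega\quad\text{for some }\vartheta\in(0,1),\ t_0\in(0,T].\tag{1.5}$$

It holds automatically if all bounds belong to $\{0,\pm\infty\}$. For such bounds, not all zero, we construct $y_d\in C_c^\infty(Q)^d$ with $\mathcal H>0$ for every $\Omega$, $T$ and $\alpha$. Without constraints, $\mathcal H>0$ is generic. For finite bounds $u_a<0<u_b$ we construct data satisfying both conditions on a spherical shell. In all these cases an accuracy $\delta\to0$ in the control requires $\rho=O(\delta^4)$, however accurately the damped problem is solved.

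The reason is an identity which comes from time invariance. In the undamped problem, $\mathcal H$ is shared between an initial jump of the control and the wave front emitted by this jump. A smoothing state equation has no such fronts, so the control has to account for all of $\mathcal H$ and overshoots near $t=0$. The argument does not depend on the form of the damping. Under the same two conditions, every regularization which smooths on a time scale $\varepsilon$ in the sense of Assumption 2.3 has an error of at least $c\sqrt\varepsilon$ (Theorem 4.4). For strong damping, $\varepsilon=\sqrt\rho$.

We comment on related work. Hidden regularity and the multiplier used below go back to [6] for the wave equation; see [1] for the Lamé system. Sobolev regularity of order below $1/2$ for unconstrained optimal Dirichlet controls appears in the Riccati theory of the wave equation [7]. Gaining half a derivative by comparing a minimizer with its translates is an idea used by Savaré [9] for elliptic problems. Our identity is a finite difference version of the classical conservation law for the Hamiltonian. First order rates for other singular limits in optimal control are proved in [2] for the Cattaneo model and in [8] for quasi-static poroviscoelasticity. Exact controls of a singularly perturbed beam are expanded in [3]. We know of no earlier rate or lower bound for the limit $\rho\to0$ in (1.1) or in its scalar counterpart.

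Section 2 derives both bounds for an abstract control problem. Section 3 provides the estimates for the Lamé system, Section 4 contains the main theorems, and Section 5 gives the examples.

## 2. REGULARIZATION OF A GENERAL CONTROL PROBLEM

We write $L^p(X)$, $H^1(X)$, $C(X)$ for spaces of functions on $[0,T]$ with values in $X$, and set
$$Y=L^2(H),\qquad U=L^2(L^2(\partial\Omega)^d).$$
The $L^2$-norm on $\Omega$ or $\partial\Omega$ is denoted by $\|\cdot\|$, and $\|\cdot\|_{(a,b)}$ is the norm of $Y$ or $U$ restricted to $a<t<b$. Generic constants $C,c>0$ may depend on the data, but not on $\varepsilon$, $\rho$ or $h$.

Functions on $I$ are extended by zero. For $t\in I$ let
$$(\tau_hv)(t)=v(t-h),\qquad(\tau_h^*v)(t)=v(t+h),\qquad(Vv)(t)=\int_0^tv(t')\,dt'.$$
We call $R\in\mathcal L(U,Y)$ *time-invariant* if $R\tau_h=\tau_hR$ for all $h>0$. Such an operator also commutes with $V=\int_0^T\tau_h\,dh$ and with the averages

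$$M_r=\frac1r\int_0^r\tau_h\,dh=\frac1rV(1-\tau_r),\qquad\text{which satisfy}\quad(1-\tau_h)M_r=\frac hrM_h(1-\tau_r).\tag{2.1}$$

For time-invariant $R$ and $z\in H^1(H)$ we consider

$$\text{Minimize}\quad j(v)=\frac12\|Rv-z\|_Y^2+\frac\alpha2\|v\|_U^2,\qquad u_a\le v\le u_b.\tag{2.2}$$

Let $u$ be the unique solution and set
$$w=Ru,\qquad g=z-w,\qquad q=R^*g.$$
The optimality condition is $u=P(q/\alpha)$, where $P$ is the projection of $\mathbb R^d$ onto $K=\{a\in\mathbb R^d: u_a\le a\le u_b\}$. The convex function
$$\psi(\xi)=\max_{a\in K}\Big(\xi\cdot a-\frac\alpha2|a|^2\Big)$$
has the $\alpha^{-1}$-Lipschitz gradient $P(\xi/\alpha)$. For $0<h<T$ we define
$$F(h)=\int_0^h\!\!\int_{\partial\Omega}\psi(q),\qquad E(h)=\frac12\|(1-\tau_h)w\|_Y^2,$$
$$\Lambda(h)=\frac12\|z\|_{(T-h,T)}^2-\frac12\|g\|_{(T-h,T)}^2-\int_0^{T-h}\big(w(t),z(t+h)-z(t)\big)\,dt .$$

**Lemma 2.1.** *For $0<h<T$ we have*

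$$F(h)+E(h)+B(h)=\Lambda(h),\tag{2.3}$$

*where*

$$F(h)\ge\frac\alpha2\|u\|_{(0,h)}^2,\qquad\frac\alpha2\|(1-\tau_h)u\|_{(h,T)}^2\le B(h)\le\frac1{2\alpha}\|(1-\tau_h^*)q\|_U^2.\tag{2.4}$$

*Moreover, with $C$ depending only on $\alpha$ and $T$,*

$$\|(1-\tau_h)u\|_U+\|(1-\tau_h^*)g\|_Y\le C\sqrt h\,\|z\|_{H^1(H)}\qquad\text{for all }h>0.\tag{2.5}$$

*Proof.* The control $v=\tau_hu$ is admissible because $0\in K$. Expanding $j$ at $u$ gives
$$j(v)-j(u)=E(h)+\int_\Sigma b,\qquad b=\psi(q)-q\cdot v+\frac\alpha2|v|^2\ge\frac\alpha2|u-v|^2 .$$
For $t<h$ we have $b=\psi(q)$. For $t>h$ we have $v=\nabla\psi(\tau_hq)$, and hence
$$b=\psi(q)-\psi(\tau_hq)-v\cdot(q-\tau_hq)\le\frac1{2\alpha}|q-\tau_hq|^2 .$$
On the other hand, inserting $Rv=\tau_hw$ into $j$ yields

$$j(\tau_hu)-j(u)=\Lambda(h)-\frac\alpha2\|u\|_{(T-h,T)}^2 .\tag{2.6}$$

Thus (2.3) holds with $B(h)=\int_h^T\int_{\partial\Omega}b+\frac\alpha2\|u\|^2_{(T-h,T)}$. Since $\alpha|u|\le|q|$, we obtain (2.4).

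From $j(u)\le j(0)$ we get $\|g\|_Y^2+\alpha\|u\|_U^2\le\|z\|_Y^2$. This proves (2.5) for $h\ge T$ and gives $\|w\|_Y\le2\|z\|_Y$. For $h<T$, (2.3) now implies
$$F(h)+E(h)+B(h)+\frac12\|g\|_{(T-h,T)}^2\le Ch\|z\|_{H^1(H)}^2 .$$
Then (2.5) follows from (2.4) and

$$\|(1-\tau_h^*)g\|_{(0,T-h)}^2\le4E(h)+2h^2\|z_t\|_Y^2 .\qquad\square\tag{2.7}$$

**Lemma 2.2.** *Let $u',g',q'$ belong to problem (2.2) with data $R',z'$. Then, with $C$ depending only on $\alpha$ and a bound for $\|R'\|$,*
$$\|u'-u\|_U+\|g'-g\|_Y+\|q'-q\|_U\le C\big(\|z'-z\|_Y+\|(R'-R)u\|_Y+\|(R'-R)^*g\|_U\big).$$

*Proof.* For $e=u'-u$ the two optimality conditions give $\alpha\|e\|_U^2\le(q'-q,e)_U$. We insert
$$q'-q=R'^*(g'-g)+(R'-R)^*g,\qquad g'-g=z'-z-R'e-(R'-R)u$$
and drop the term $-\|R'e\|_Y^2$. This bounds $e$, and the two identities bound the other differences. $\square$

For the rest of this section we fix $z\in H^1(H)$ and a time-invariant $R\in\mathcal L(U,C(H))$. By duality,

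$$\|R^*\eta\|_U\le C\|\eta\|_{L^1(H)}\qquad(\eta\in Y).\tag{2.8}$$

Since $g\in C(H)$, we have $\Lambda(h)=\mathcal Hh+o(h)$ as $h\to0$, where

$$\mathcal H=\frac12\|z(T)\|^2-\frac12\|g(T)\|^2-(w,z_t)_Y .\tag{2.9}$$

Lemma 2.1 shows that $\mathcal H\ge0$. Applying (2.8) to $\tau_{T-h}^*g$ gives $\alpha\|u\|_{(T-h,T)}\le Ch$. Hence, by (2.6), $\mathcal H$ is the right derivative of $h\mapsto j(\tau_hu)$ at zero, that is, the marginal cost of delay.

We approximate (2.2) by problems with data $R_\varepsilon,z_\varepsilon$, $0<\varepsilon\le1$, and mark the associated quantities by the index $\varepsilon$.

**Assumption 2.3.** *There holds $\|z_\varepsilon\|_{H^1(H)}\le C$ and $\|z_\varepsilon-z\|_Y\le C\varepsilon$. Further:*

- *(A1) The operators $R_\varepsilon$ are time-invariant and uniformly bounded, and $R_\varepsilon\to R$, $R_\varepsilon^*\to R^*$ strongly as $\varepsilon\to0$.*
- *(A2) There is $\gamma>0$ with $\|(1-\tau_h)R_\varepsilon\|\le C(h/\varepsilon)^\gamma$ for all $h>0$.*
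- *(A3) $\|R_\varepsilon v\|_{(T-\varepsilon,T)}\le C\sqrt\varepsilon\,\|v\|_U$ for all $v\in U$.*

Condition (A2) says that $R_\varepsilon$ smooths on the time scale $\varepsilon$. Condition (A3) is an averaged form of boundedness into $C(H)$. For the upper bound we also need

$$\|(R_\varepsilon-R)V\|\le C\varepsilon .\tag{2.10}$$

**Theorem 2.4.** *Let Assumption 2.3 and (2.10) hold. Then*
$$\|u_\varepsilon-u\|_U+\|g_\varepsilon-g\|_Y+\|q_\varepsilon-q\|_U\le C\sqrt\varepsilon .$$
*If $\mathcal H=0$, the left side is $o(\sqrt\varepsilon)$.*

*Proof.* Let $D=R_\varepsilon-R$. Splitting $u=M_ru+(1-M_r)u$ and using (2.1), (2.5) and (2.10), we find

$$\|Du\|_Y\le C\varepsilon r^{-1/2}+\sup_{h\le r}\|D(1-\tau_h)u\|_Y .\tag{2.11}$$

Since $D$ commutes with $V$, we also have $\|D^*V^*\|\le C\varepsilon$. Thus (2.11) holds with $D^*,g,\tau_h^*$ in place of $D,u,\tau_h$. The choice $r=\varepsilon$, (2.5) and Lemma 2.2 prove the first claim.

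If $\mathcal H=0$, take $r=k\varepsilon$ with fixed $k\in\mathbb N$. By (2.3), (2.4) and (2.7), both $\|(1-\tau_h)u\|_U$ and $\|(1-\tau_h^*)g\|_{(0,T-h)}$ are $o(\sqrt h)$. The remaining part of $(1-\tau_h^*)g$ is supported in $[T-r,T]$ and has norm at most $C\sqrt r$. On functions with such support $D^*$ has norm at most $C\sqrt r$, by (2.8) and by (A3) applied to $\tau_{i\varepsilon}v$, $0\le i<k$. Consequently,
$$\limsup_{\varepsilon\to0}\varepsilon^{-1/2}\big(\|Du\|_Y+\|D^*g\|_U\big)\le Ck^{-1/2}.$$
Let $k\to\infty$ and apply Lemma 2.2. $\square$

In the regularized problems, almost all of $\mathcal H$ is carried by the first term of (2.3) when $h$ is small compared with $\varepsilon$.

**Lemma 2.5.** *Let Assumption 2.3 hold. There is $C_1$ such that for each fixed $\theta\in(0,1]$ and $h=\theta\varepsilon<T$,*
$$E_\varepsilon(h)+B_\varepsilon(h)\le C_1\theta^\gamma h,\qquad\liminf_{\varepsilon\to0}\frac{F_\varepsilon(h)}h\ge\mathcal H-C_1\theta^\gamma .$$

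*Proof.* Splitting $u_\varepsilon=M_ru_\varepsilon+(1-M_r)u_\varepsilon$, we obtain from (2.1), (2.5) and (A2) that
$$\|(1-\tau_h)R_\varepsilon u_\varepsilon\|_Y\le C\big(hr^{-1/2}+\theta^\gamma r^{1/2}\big).$$
The same bound holds for $\|(1-\tau_h^*)R_\varepsilon^*g_\varepsilon\|_U$. With $r=h\theta^{-\gamma}$ and (2.4) this gives the first estimate.

By (2.3) it remains to show that $\Lambda_\varepsilon(h)/h\to\mathcal H$. Lemma 2.2 and (A1) give $u_\varepsilon\to u$ in $U$ and $w_\varepsilon\to w$ in $Y$. By interpolation, $z_\varepsilon\to z$ in $C(H)$. The quotients $h^{-1}(z_\varepsilon(\cdot+h)-z_\varepsilon)$, restricted to $(0,T-h)$, are bounded in $Y$. They converge to $z_t$ as distributions, hence weakly. So the last term of $\Lambda_\varepsilon(h)/h$ has the required limit.

For the terminal terms let $v$ belong to the range of $V$. Then $R_\varepsilon v\to Rv$ in $C(H)$ by (A1). From
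$$w_\varepsilon-w=R_\varepsilon(u_\varepsilon-v)+(R_\varepsilon-R)v+R(v-u)$$
and (A3) we deduce
$$\limsup_{\varepsilon\to0}h^{-1}\|w_\varepsilon-w\|_{(T-h,T)}^2\le C\theta^{-1}\|u-v\|_U^2 .$$
As the range of $V$ is dense, the left side vanishes. Therefore $h^{-1}\|g_\varepsilon\|^2_{(T-h,T)}\to\|g(T)\|^2$. $\square$

A bar denotes the mean over $(0,h)$, for example $\bar E(h)=h^{-1}\int_0^hE(r)\,dr$. Averaging the inequality $E(h)\le2E(r)+2E(h-r)$ over $r$ gives

$$E(h)\le4\bar E(h).\tag{2.12}$$

The next assumption says that an initial jump of the control is visible in the state. We verify it for the Lamé system in Section 4.

**Assumption 2.6.** *The solution of (2.2) satisfies $\|u\|_{(0,h)}^2\le C\bar E(h)+o(h)$ as $h\to0$.*

**Theorem 2.7.** *Let Assumptions 2.3 and 2.6 hold, let $\mathcal H>0$, and let $u$ satisfy (1.5). Then for all small $\varepsilon$,*
$$\|u_\varepsilon-u\|_U\ge c\sqrt\varepsilon,\qquad\|g_\varepsilon-g\|_Y\ge c\sqrt\varepsilon .$$
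*If (2.10) holds as well, then $\|u_\varepsilon-u\|_{(0,\varepsilon)}\ge c\sqrt\varepsilon$.*

*Proof.* We have $\psi(\xi)=\frac\alpha2|P(\xi/\alpha)|^2+\varphi(\xi)$ with
$$\varphi(\xi)=\sum_{i=1}^d\Big(u_{b,i}(\xi_i-\alpha u_{b,i})_++|u_{a,i}|(\alpha u_{a,i}-\xi_i)_+\Big),$$
where terms with infinite bounds are omitted. The function $\varphi$ is nonnegative and Lipschitz. It vanishes unless a component of $P(\xi/\alpha)$ equals a nonzero bound. By (1.5), $\varphi(q)=0$ for $t<t_0$. We proceed in four steps.

(i) *The limit problem.* Assumption 2.6 gives, for some $C_2>0$,

$$\bar F(h)\le F(h)=\frac\alpha2\|u\|_{(0,h)}^2\le C_2\bar E(h)+o(h).\tag{2.13}$$

Averaging (2.3) gives $\bar F(h)+\bar E(h)\le\frac12\mathcal Hh+o(h)$. With $\beta=(1+C_2)^{-1}$ it follows that

$$\bar F(h)\le\tfrac12(1-\beta)\mathcal Hh+o(h).\tag{2.14}$$

(ii) *The overshoot.* Fix $\theta\in(0,1]$ with $C_1\theta^\gamma\le\beta\mathcal H/2$ and let $h=\theta\varepsilon$. We apply Fatou's lemma to $\bar F_\varepsilon(h)/h=\int_0^1h^{-1}F_\varepsilon(rh)\,dr$ and use Lemma 2.5. This yields
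$$\bar F_\varepsilon(h)\ge\tfrac12(1-\tfrac\beta2)\mathcal Hh-o(h).$$
Let $e=u_\varepsilon-u$ and $\varphi_\varepsilon=\varphi(q_\varepsilon)$. We subtract (2.14) and use $\|u\|_{(0,h)}\le C\sqrt h$. For small $\varepsilon$ we obtain

$$\begin{aligned}\tfrac15\beta\mathcal Hh&\le\int_0^h\Big(1-\frac th\Big)\int_{\partial\Omega}\big(\psi(q_\varepsilon)-\psi(q)\big)\\&\le\frac\alpha2\|e\|_{(0,h)}^2+C\sqrt h\,\|e\|_{(0,h)}+\int_0^h\!\!\int_{\partial\Omega}\varphi_\varepsilon .\end{aligned}\tag{2.15}$$

(iii) *The controls.* For $r\le t_0$ let $Z_r$ be the subset of $(0,r)\times\partial\Omega$ on which $\varphi_\varepsilon>0$. By (1.5) we have $|e|\ge c$ on $Z_r$, so $|Z_r|^{1/2}\le C\|e\|_{(0,r)}$. By (2.5) and (A1),
$$\|\varphi_\varepsilon\|_{L^2(\Sigma)}\le C,\qquad\|(1-\tau_r^*)\varphi_\varepsilon\|_{L^2(\Sigma)}\le C\sqrt r .$$
Set $a(r)=r^{-1}\int_0^r\int_{\partial\Omega}\varphi_\varepsilon$. Since $\varphi_\varepsilon\ge0$, we have for $2r\le t_0$
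$$a(r)-a(2r)=\frac1{2r}\int_0^r\!\!\int_{\partial\Omega}(1-\tau_r^*)\varphi_\varepsilon\le\frac1{2r}\int_{Z_r}|(1-\tau_r^*)\varphi_\varepsilon|\le Cr^{-1/2}\|e\|_U .$$
For $t_0/2<r\le t_0$ we have $a(r)\le C\|e\|_U$. Summation over $r=h,2h,4h,\dots$ bounds the last term of (2.15) by $C\sqrt h\,\|e\|_U$. Hence (2.15) implies $\|e\|_U\ge c\sqrt h$.

If (2.10) holds, we use instead $\varphi_\varepsilon\le C|q_\varepsilon-q|$ on $Z_h$ and Theorem 2.4. The last term of (2.15) is then at most $C\sqrt\varepsilon\,\|e\|_{(0,h)}$. This gives $\|e\|_{(0,h)}\ge c\sqrt\varepsilon$.

(iv) *The states.* By (2.4), (2.8), (2.7) and $g\in C(H)$,
$$B(h)\le C\|(1-\tau_h^*)g\|_{L^1(H)}^2\le C\big(E(h)+h^2\big).$$
Inserting this, (2.12) and (2.13) into (2.3), we find $c_0>0$ with $\bar E(h)\ge c_0h$ for all small $h$. Now fix $\theta\in(0,1]$ with $C_1\theta^\gamma\le c_0/4$ and let $h=\theta\varepsilon$. Lemma 2.5 and the triangle inequality give
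$$\sqrt{c_0h}\le\bar E(h)^{1/2}\le\bar E_\varepsilon(h)^{1/2}+\sqrt2\,\|w_\varepsilon-w\|_Y\le\tfrac12\sqrt{c_0h}+\sqrt2\,\|w_\varepsilon-w\|_Y .$$
Since $\|z_\varepsilon-z\|_Y\le C\varepsilon$, the bound for $g_\varepsilon-g$ follows. $\square$

## 3. THE DYNAMICAL LAMÉ SYSTEM

Let $\mathcal A=-\operatorname{div}\sigma=-\mu\Delta-(\lambda+\mu)\nabla\operatorname{div}$. Its realization $A$ in $H$ with domain $(H^2(\Omega)\cap H_0^1(\Omega))^d$ is positive and self-adjoint, and its eigenfunctions are smooth on $\bar\Omega$. We denote the projection onto the first $k$ eigenfunctions by $\Pi_k$.

Let $W(X,X')=\mu X:X'+(\lambda+\mu)\operatorname{tr}X\operatorname{tr}X'$ and $W(X)=W(X,X)$. Fix a smooth vector field $m$ on $\bar\Omega$ with $m=n$ on $\partial\Omega$. Write $\partial_m=m\cdot\nabla$ and $\nabla_\Gamma v=\nabla v-\partial_nv\otimes n$. Green's formula
$$(\mathcal Av,\phi)=\int_\Omega W(\nabla v,\nabla\phi)-\int_{\partial\Omega}W(\nabla v,\phi\otimes n)$$
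with $\phi=\partial_mv$ gives, for $v\in H^2(\Omega)^d$, the Rellich identity

$$2(\mathcal Av,\partial_mv)=\int_{\partial\Omega}\big(W(\nabla_\Gamma v)-W(\partial_nv\otimes n)\big)+O(\|\nabla v\|^2).\tag{3.1}$$

**3.1. Homogeneous boundary conditions.** For $g\in Y$ and $\rho\in[0,1]$ we define

$$L_\rho g=-\sigma(p+\rho p_t)n,\qquad\text{where}\quad p_{tt}+A(p+\rho p_t)=g,\quad p(0)=p_t(0)=0 .\tag{3.2}$$

Then $L_\rho\in\mathcal L(Y,U)$, by [4, Theorem 3.4] for $\rho>0$ and by hidden regularity for $\rho=0$; see [1] and [4, Lemma 3.3]. We need a bound which is uniform in $\rho$.

**Lemma 3.1.** *For $\rho\in[0,1]$ and $g\in Y$ there holds $\|L_\rho g\|_U\le C\big(\|g\|_{L^1(H)}+\sqrt\rho\,\|g\|_Y\big)$.*

*Proof.* By density we may assume $g=\Pi_kg$. Let $G$ denote the expression in parentheses. Testing (3.2) with $p_t$ gives
$$\|p_t\|_{C(H)}+\|A^{1/2}p\|_{C(H)}+\sqrt\rho\,\|A^{1/2}p_t\|_Y\le CG .$$
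Let $v=p+\rho p_t$. Testing with $\rho p_{tt}$ gives
$$\rho\|p_{tt}\|_Y^2+\tfrac12\|A^{1/2}v(T)\|^2=\tfrac12\|A^{1/2}p(T)\|^2+\rho\|A^{1/2}p_t\|_Y^2+\rho(g,p_{tt})_Y ,$$
so that $\sqrt\rho\,\|p_{tt}\|_Y\le CG$. Since $\nabla_\Gamma v=0$, we infer from (3.1) that
$$\mu\|\partial_nv\|_U^2\le CG^2+2\big|(g-p_{tt},\,\partial_mp+\rho\,\partial_mp_t)_Y\big| .$$
Three of the four products are at most $CG^2$ by Hölder's inequality. The fourth is
$$(p_{tt},\partial_mp)_Y=\big(p_t(T),\partial_mp(T)\big)+\frac12\int_Q(\operatorname{div}m)|p_t|^2$$
and obeys the same bound. Finally, $|\sigma(v)n|\le C|\partial_nv|$ on $\Sigma$. $\square$

On the complexified spaces we define, for $\operatorname{Re}\kappa>0$, the holomorphic family
$$N(\kappa):H\to L^2(\partial\Omega)^d,\qquad N(\kappa)g=-\sigma\big((\kappa^2+A)^{-1}g\big)n .$$
The next bound is the usual resolvent consequence of admissibility; cf. [10].

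**Lemma 3.2.** *For $\operatorname{Re}\kappa\ge\frac12$ there holds $\|N(\kappa)\|\le C(\operatorname{Re}\kappa)^{-1/2}$ and $\|N'(\kappa)\|\le C$.*

*Proof.* Let $g=\Pi_kg\in H$ and $p(t)=A^{-1/2}\sin(tA^{1/2})g$. The energy of $p$ is conserved. The last part of the preceding proof therefore gives $\int_0^t\|\sigma(p)n\|^2\le C(1+t)\|g\|^2$ for all $t>0$. Since
$$N(\kappa)g=-\int_0^\infty e^{-\kappa t}\sigma(p)n\,dt,$$
the Cauchy–Schwarz inequality with the weight $e^{-t\operatorname{Re}\kappa}$ proves the first bound, even for $\operatorname{Re}\kappa\ge\frac14$. Cauchy's estimate gives the second. $\square$

Next we show that regularity of $g$ in time implies tangential regularity of $L_0g$. With the Laplace–Beltrami operator $\Delta_\Gamma$ of $\partial\Omega$, let $\Theta=(1-\Delta_\Gamma)^{1/2}$ and $\Theta_h=\min(1,h\Theta)$, acting on each component. Then

$$\|\Theta_ha\|\le C\min\big(\|a\|,\ \sqrt h\,\|a\|_{H^{1/2}(\partial\Omega)},\ h\|a\|_{H^1(\partial\Omega)}\big).\tag{3.3}$$

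**Lemma 3.3.** *For $g\in Y$, extended by zero, and $0<h\le1$ there holds*
$$\|\Theta_hL_0g\|_U^2\le\frac Ch\int_0^h\|g-g(\cdot-r)\|_{L^2(\mathbb R;H)}^2\,dr+Ch\|g\|_Y^2 .$$

*Proof.* Let $s=1+i\omega$ with $\omega\in\mathbb R$. We first show that

$$\|\Theta_hN(s)\|\le C\big(\min(1,h|s|)+\sqrt h\big).\tag{3.4}$$

Let $\eta\in H$ be a combination of eigenfunctions with eigenvalues $\nu\le4|s|^2$, and let $p=(s^2+A)^{-1}\eta$. Since $|s^2+\nu|=|s+i\sqrt\nu|\,|s-i\sqrt\nu|\ge\sqrt\nu$, we have
$$\|p\|_{H^2(\Omega)}+\|\eta\|_{H^1(\Omega)}\le C|s|\,\|\eta\| .$$
Let $X$ be a smooth vector field on $\bar\Omega$ which is tangent to $\partial\Omega$. Then $Xp$ belongs to the domain of $A$, and $(s^2+A)Xp=X\eta+[\mathcal A,X]p$. Lemma 3.2 gives $\|\sigma(Xp)n\|\le C|s|\,\|\eta\|$. On $\partial\Omega$ we have $|X(\sigma(p)n)-\sigma(Xp)n|\le C|\nabla p|$. Using the trace theorem and finitely many fields $X$ which span the tangent spaces, we obtain
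$$\|N(s)\eta\|_{H^1(\partial\Omega)}\le C|s|\,\|\eta\| .$$

If $\eta$ is orthogonal to these eigenfunctions, then $|s^2+\nu|\ge\frac34\nu$ for the eigenvalues involved. Hence $\|p\|_{H^2(\Omega)}\le C\|\eta\|$ and $\|N(s)\eta\|_{H^{1/2}(\partial\Omega)}\le C\|\eta\|$. Together with (3.3) and Lemma 3.2, the two cases prove (3.4).

When (3.2) is solved on $(0,\infty)$, the Laplace transform of $L_0g$ is $N(s)\hat g(s)$. For $r\le1$ we have $|1-e^{-rs}|^2\ge2e^{-1}(1-\cos r\omega)$, and therefore
$$\min(1,h|s|)^2\le h^2+\frac Ch\int_0^h|1-e^{-rs}|^2\,dr .$$
The claim follows from (3.4) and Plancherel's theorem on the line $\operatorname{Re}s=1$. $\square$

**3.2. Inhomogeneous Dirichlet conditions.** Let $(\iota v)(t)=v(T-t)$. The very weak solution of (1.2) is $y=S_\rho v+\bar y_\rho$. Here $\bar y_\rho$ is the weak solution for $v=0$, and $S_\rho\in\mathcal L(U,Y)$ is defined by transposition,

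$$S_\rho^*=\iota L_\rho\iota ;\tag{3.5}$$

cf. [4, Sections 3.3 and 4.3]. Since $L_\rho$ commutes with $\tau_h$ and $\iota\tau_h\iota=\tau_h^*$, the operator $S_\rho$ is time-invariant.

By Lemma 3.1 and duality, $S_0$ maps $U$ boundedly into $L^\infty(H)$. On the dense range of $V$ its values are continuous and vanish at $t=0$. Hence $S_0\in\mathcal L(U,C(H))$ and $(S_0v)(0)=0$ for all $v\in U$.

**Lemma 3.4.** *Let (1.3) hold. Then Assumption 2.3 and (2.10) are satisfied with $\gamma=\frac14$ and*
$$\varepsilon=\sqrt\rho,\qquad R=S_0,\quad R_\varepsilon=S_\rho,\qquad z=y_d-\bar y_0,\quad z_\varepsilon=y_d-\bar y_\rho .$$

*Proof.* The energy estimate gives $\|\partial_t\bar y_\rho\|_{L^\infty(H)}+\sqrt\rho\,\|A^{1/2}\partial_t\bar y_\rho\|_Y\le C$. By Duhamel's formula,
$$(\bar y_\rho-\bar y_0)(t)=-\rho\int_0^t\sin\big((t-t')A^{1/2}\big)A^{1/2}\partial_t\bar y_\rho(t')\,dt' .$$
These two facts give the conditions on $z_\varepsilon$. Uniform boundedness and (A3) follow from Lemma 3.1 by duality.

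The Laplace transform of $L_\rho g$ at $s=1+i\omega$ is $N(\kappa)\hat g(s)$, where $\kappa=s/\zeta$ and $\zeta=\sqrt{1+\rho s}$. Write $\zeta=a+ib$. Then $1\le a\le|\zeta|$, $2ab=\rho\omega$ and $|\zeta|^4\le2(2+\rho\omega^2)$. Thus

$$\operatorname{Re}\kappa=\frac{2a^2+\rho\omega^2}{2a|\zeta|^2}\ge\frac{2+\rho\omega^2}{2|\zeta|^3}\ge\frac12\Big(1+\frac{\rho\omega^2}2\Big)^{1/4}.\tag{3.6}$$

Lemma 3.2 yields $\|N(\kappa)\|\le C(\varepsilon|s|)^{-1/4}$. As $|1-e^{-hs}|\le2(h|s|)^{1/4}$, Plancherel's theorem gives $\|(1-\tau_h)L_\rho\|\le C(h/\varepsilon)^{1/4}$.

Further, $|\kappa-s|=\rho|s|^2/|\zeta(\zeta+1)|\le\rho|s|^2$. By (3.6) and Lemma 3.2,

$$\|N(\kappa)-N(s)\|\le C\min(1,\rho|s|^2)\le C\varepsilon|s| ,\tag{3.7}$$

so that $\|V(L_\rho-L_0)\|\le C\varepsilon$. In view of (3.5), the two operator bounds are (A2) and (2.10). Finally, (2.10) and uniform boundedness imply the strong convergence in (A1), because $V$ and $V^*$ have dense ranges. $\square$

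The last lemma of this section bounds the undamped operator from below.

**Lemma 3.5.** *For $v\in H^1(\Sigma)^d$ with $v(0)=0$ there holds*
$$\|v_t\|_{(0,T/2)}\le C\big(\|S_0v_t\|_Y+\|\Theta v\|_U\big).$$

*Proof.* By density we may assume that $v$ is smooth and vanishes near $t=0$. Then $y=S_0v$ is a smooth solution of $y_{tt}+\mathcal Ay=0$, with $y_t=S_0v_t$ and $\|y\|_Y\le T\|y_t\|_Y$. Let $\chi$ be a smooth function of $t$ with $\chi=1$ on $[0,T/2]$ and $\chi(T)=0$. Integration by parts gives
$$-2(\chi^2y_{tt},\partial_my)_Y=\|\chi v_t\|_U^2-\int_Q\chi^2(\operatorname{div}m)|y_t|^2+4(\chi'y_t,\chi\,\partial_my)_Y .$$
Combining this with (3.1), we obtain
$$\|\chi v_t\|_U^2+\mu\|\chi\partial_ny\|_U^2\le C\big(\|y_t\|_Y^2+\|\chi\nabla y\|_{L^2(Q)}^2+\|\Theta v\|_U^2\big).$$
Testing the equation with $\chi^2y$ yields
$$\|\chi\nabla y\|_{L^2(Q)}^2\le C\big(\|y_t\|_Y^2+\|\Theta v\|_U^2+\|\chi\partial_ny\|_U\|v\|_U\big).$$
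We insert this bound and absorb the normal derivative by Young's inequality. $\square$

## 4. OPTIMAL CONTROL PROBLEMS AND ERROR ANALYSIS

Problem (1.1) is problem (2.2) with the data of Lemma 3.4, and the residuals are $y_d-y_\rho$. The number (2.9) becomes

$$\mathcal H=\frac12\|(y_d-\bar y_0)(T)\|^2-\frac12\|(y_d-y_0)(T)\|^2-\big(y_0-\bar y_0,\ \partial_t(y_d-\bar y_0)\big)_Y .\tag{4.1}$$

If $f,y^0,y^1$ vanish and $y_d$ does not depend on time, then $\mathcal H>0$ means simply that the undamped optimal state ends closer to the target than it starts.

**4.1. Upper bound.**

**Theorem 4.1.** *Let (1.3) hold. Then for $0<\rho\le1$,*
$$\|u_\rho-u_0\|_U+\|y_\rho-y_0\|_Y\le C\rho^{1/4}.$$
*If $\mathcal H=0$, the left side is $o(\rho^{1/4})$ as $\rho\to0$.*

*Proof.* Combine Theorem 2.4 and Lemma 3.4. $\square$

**4.2. Lower bound.**

**Lemma 4.2.** *Assumption 2.6 holds for $R=S_0$ and every $z\in H^1(H)$.*

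*Proof.* We use the notation of Section 2 and first show that

$$\|\Theta_hq\|_U^2\le C\bar E(h)+o(h).\tag{4.2}$$

Let $g_k=(1-\Pi_k)g$. Since $g\in C(H)$, the numbers $\delta_k=\|g_k\|_{C(H)}$ tend to zero. By (2.7),
$$\|g_k-g_k(\cdot-r)\|_{L^2(\mathbb R;H)}^2\le4E(r)+2r^2\|z_t\|_Y^2+2r\delta_k^2 .$$
The function $S_0^*\Pi_kg$ takes values in a finite-dimensional space of smooth functions on $\partial\Omega$. Hence $\|\Theta_hS_0^*\Pi_kg\|_U\le C_kh$. The right side of the estimate in Lemma 3.3 is invariant under time reversal, so that estimate applies to $S_0^*g_k$. We obtain
$$\|\Theta_hq\|_U^2\le C\bar E(h)+C\delta_k^2h+C_kh^2$$
with $C$ independent of $k$. As $k$ is arbitrary, (4.2) follows.

Let $\tilde q$ be the spectral projection of $q$ onto $\{\Theta\le1/h\}$, and let $\tilde u=P(\tilde q/\alpha)$. Since $P$ is Lipschitz and $P(0)=0$,

$$\|u-\tilde u\|_U+h\|\Theta\tilde u\|_U\le C\big(\|q-\tilde q\|_U+h\|\Theta\tilde q\|_U\big)\le C\|\Theta_hq\|_U .\tag{4.3}$$

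We apply Lemma 3.5 to $v=hM_h\tilde u$. Its derivative $v_t=(1-\tau_h)\tilde u$ equals $\tilde u$ on $(0,h)$. For $h\le T/2$ this gives
$$\|\tilde u\|_{(0,h)}\le C\big(\|(1-\tau_h)S_0\tilde u\|_Y+h\|\Theta\tilde u\|_U\big).$$
With (4.3) we conclude that $\|u\|_{(0,h)}^2\le C\big(E(h)+\|\Theta_hq\|_U^2\big)$. The claim follows from (2.12) and (4.2). $\square$

We can now state the main result.

**Theorem 4.3.** *Let (1.3) and (1.5) hold, and let $\mathcal H>0$. Then there are $c,C>0$ such that for all small $\rho>0$,*
$$c\rho^{1/4}\le\|u_\rho-u_0\|_{(0,\sqrt\rho)}\le\|u_\rho-u_0\|_U\le C\rho^{1/4},$$
$$c\rho^{1/4}\le\|y_\rho-y_0\|_Y\le C\rho^{1/4}.$$
*In particular, $\operatorname{ess\,sup}_{t\in I}\|u_\rho(t)-u_0(t)\|\ge c$. The reduced cost $j$ of the undamped problem satisfies*
$$c\sqrt\rho\le j(u_\rho)-j(u_0)\le C\sqrt\rho .$$

*Proof.* The bounds for the controls and states follow from Theorems 2.7 and 4.1, whose hypotheses hold by Lemmas 3.4 and 4.2. The bound on $(0,\sqrt\rho)$ implies the one for the essential supremum. For $e=u_\rho-u_0$ we have
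$$j(u_\rho)-j(u_0)=\frac12\|S_0e\|_Y^2+\frac\alpha2\|e\|_U^2+(\alpha u_0-q,e)_U .$$
By the two optimality conditions, the last term lies between $0$ and $(q_\varepsilon-q,e)_U$. Theorem 2.4 and the lower bound for $e$ finish the proof. $\square$

The same barrier applies to other regularizations.

**Theorem 4.4.** *Let (1.3) and (1.5) hold, and let $\mathcal H>0$. Let $(R_\varepsilon,z_\varepsilon)$ be any family satisfying Assumption 2.3 with $R=S_0$ and $z=y_d-\bar y_0$. Then its optimal controls satisfy $\|u_\varepsilon-u_0\|_U\ge c\sqrt\varepsilon$ for all small $\varepsilon$.*

*Proof.* Combine Theorem 2.7 and Lemma 4.2. $\square$

**Remark 4.5.** Theorem 4.4 covers, for instance, the filtered operators $R_\varepsilon=S_0\big(1-(1-M_\varepsilon)^k\big)$, $k\in\mathbb N$. They satisfy (A2) with $\gamma=1$ by (2.1). They are consistent of order $\varepsilon^k$ on smooth controls vanishing near $t=0$. A higher order of consistency therefore does not remove the lower bound.

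## 5. EXAMPLES

In this section $f=0$ and $y^0=y^1=0$, so that $z=y_d$. The parameters $\lambda,\mu,\alpha,T>0$ are arbitrary. We write $\mathcal H(y_d)$ for the number (4.1).

**5.1. Arbitrary domains.**

**Theorem 5.1.** *Let $K\ne\{0\}$. Then there is $y_d\in C_c^\infty(Q)^d$ with $\mathcal H(y_d)>0$. If all bounds belong to $\{0,\pm\infty\}$, the conclusions of Theorem 4.3 hold for this $y_d$. If $K=\mathbb R^d$, they hold for all $y_d$ outside a proper closed subspace of $H^1(H)$.*

*Proof.* Choose a smooth admissible control $v\ne0$ vanishing near $t=0$. Then $S_0v$ is smooth and has trace $v$, so it is nonzero. Multiplying it by a cutoff function, we get $z\in C_c^\infty(Q)^d$ with $(S_0v,z)_Y>0$. For $a\in[0,T]$ let $z_a=\tau_a^*z$ and
$$\Phi(a)=\max_{v'\ \text{admissible}}\Big((S_0v',z_a)_Y-\frac12\|S_0v'\|_Y^2-\frac\alpha2\|v'\|_U^2\Big).$$
The maximizer $v_a$ is the optimal control for the desired state $z_a$. We set $w_a=S_0v_a$. Small multiples of $v$ show that $\Phi(0)>0$, while $z_T=0$ gives $\Phi(T)=0$.

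By optimality,
$$(w_a,z_{a'}-z_a)_Y\le\Phi(a')-\Phi(a)\le(w_{a'},z_{a'}-z_a)_Y .$$
Since $w_a$ is continuous in $a$ by Lemma 2.2, it follows that $\Phi'(a)=(w_a,\partial_tz_a)_Y$. As $z_a(T)=0$, formula (2.9) reads
$$\mathcal H(z_a)=-\Phi'(a)-\tfrac12\|w_a(T)\|^2 .$$
Strong convexity and the admissibility of zero give $\frac\alpha2\|v_a\|_U^2\le\Phi(a)$, and hence $\|w_a(T)\|^2\le C\Phi(a)$. If $\mathcal H(z_a)$ vanished for all $a$, we would have $\Phi'\ge-C\Phi$ and thus $\Phi(T)>0$. Therefore $\mathcal H(z_a)>0$ for some $a$.

It remains to make $z_a$ vanish near $t=0$. Let $\chi_k(t)=\chi(kt)$, where $\chi$ is smooth, vanishes near $0$, and equals $1$ on $[1,\infty)$. Then $\chi_kz_a\in C_c^\infty(Q)^d$ and $\chi_kz_a\to z_a$ in $Y$. By Lemma 2.2 the corresponding optimal states $w^{(k)}$ converge to $w_a$ in $C(H)$. The functions $\chi_k'$ are bounded in $L^1(I)$ and supported in $[0,1/k]$, and $w_a(0)=0$. Thus $(w^{(k)},\chi_k'z_a)_Y\to0$, and so $\mathcal H(\chi_kz_a)\to\mathcal H(z_a)$. We take $y_d=\chi_kz_a$ with $k$ large.

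For bounds in $\{0,\pm\infty\}$, condition (1.5) is just admissibility of $u_0$. If $K=\mathbb R^d$, then $\mathcal H$ is a continuous, nonnegative and nonzero quadratic form on $H^1(H)$. Its zero set is therefore a proper closed subspace. $\square$

**5.2. Finite bounds.** The following example lies within the class of problems treated in [4].

**Theorem 5.2.** *Let $\Omega=\{x\in\mathbb R^d:1<|x|<2\}$, and let $u_a<0<u_b$ in every component. Then there is $y_d\in C_c^\infty(Q)^d$ such that $\mathcal H(y_d)>0$ and (1.5) holds. Consequently, the conclusions of Theorem 4.3 hold.*

*Proof.* We first omit the constraints. Starting from a control $v(t,x)=\chi(t)n(x)$ and using a radial cutoff function, the preceding proof yields a radial vector field $z\in C_c^\infty(Q)^d$ with $\mathcal H(z)>0$. The unconstrained problem is invariant under the orthogonal group, so its solution $u$ is radial as well. We show that $u$ is bounded.

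Write radial fields as $r^{-(d-1)/2}\eta(t,r)\,x/r$ with $r=|x|$. Up to a common factor in the norms, this identifies radial states with $L^2(I\times(1,2))$ and radial controls with $L^2(I)^2$. The Lamé system becomes
$$\eta_{tt}-c_p^2\eta_{rr}+b(r)\eta=0,\qquad c_p^2=\lambda+2\mu,\qquad b(r)=\frac{c_p^2(d^2-1)}{4r^2}.$$
Let $\mathsf S$ be the control-to-state operator of this equation with $b$ replaced by zero. Let $\mathsf G$ map a source term to the solution of the equation with potential $b$ and zero initial and boundary data. Then $S_0=(1-\mathsf Gb)\mathsf S$ on radial controls. By the energy estimate in one space dimension, $\mathsf G$ and $\mathsf G^*$ map $L^2$ into $L^\infty$. The optimality condition $\alpha u=S_0^*(z-S_0u)$ therefore takes the form

$$(\alpha+\mathsf S^*\mathsf S)u=\mathsf S^*\phi\qquad\text{with }\phi\in L^\infty(I\times(1,2)).\tag{5.1}$$

With $\ell=1/c_p$, d'Alembert's formula reads
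$$(\mathsf Sv)(t,r)=a_1\big(t-\ell(r-1)\big)+a_2\big(t-\ell(2-r)\big).$$
Here $a=\mathsf Dv$ vanishes for $t<0$ and is determined by
$$a_1(t)+a_2(t-\ell)=v_1(t),\qquad a_2(t)+a_1(t-\ell)=v_2(t).$$
Thus $\mathsf D$ is a finite sum of shifts by multiples of $\ell$ with constant matrix coefficients. In particular, $\mathsf S$ is bounded in $L^1$, so $\mathsf S^*\phi\in L^\infty$.

We expand $\|\mathsf Sv\|^2$ and use characteristic coordinates in the mixed term. This gives $\mathsf S^*\mathsf S=\mathsf D^*(\mathsf M+\mathsf K)\mathsf D$, where $\mathsf M$ is multiplication by $c_p\min(\ell,T-t)\ge0$ and $\mathsf K$ is an integral operator with bounded kernel. Hence (5.1) implies
$$(\alpha+\mathsf D^*\mathsf M\mathsf D)u\in L^\infty(I)^2 .$$
For almost every $t\in(0,\ell)$, this operator acts on the values $u(t+i\ell)$ with $t+i\ell\in I$ as a symmetric matrix. The matrix has size at most $2(T/\ell+1)$, and its eigenvalues are at least $\alpha$. It follows that $u$ is bounded.

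Finally, let $y_d=\delta z$ with $\delta>0$ so small that $\frac12u_a\le\delta u\le\frac12u_b$. Then $\delta u$ solves the constrained undamped problem and satisfies (1.5), and $\mathcal H(y_d)=\delta^2\mathcal H(z)>0$. $\square$

**Remark 5.3.** In Theorem 5.2 the bounds are inactive at $u_0$. Theorem 4.3 itself allows zero bounds to be active at any time and nonzero bounds to be active after $t_0$. We have not verified (1.5) for finite nonzero bounds on general domains. We prove no lower bound when $u_0$ reaches a nonzero bound at the initial time. Theorem 4.1 applies in both cases.
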